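\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\proj}{\mathrm{proj}}
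\newcommand{\sfT}{\mathsf{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Tracking in Feedback-Based Optimization of\\ Distribution Grids: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the tracking theorem of Bernstein and Dall'Anese for real-time bi-level optimization of distributed energy resources (DERs). The original argument rests on a sensitivity analysis of the lower-level problem and on operator estimates taken from earlier papers. The present one uses the inequality that defines a Lagrange multiplier, the inequality that characterizes a projection, and the skew-symmetry of the primal-dual coupling. It gives the original bound for every step size, with a smaller contraction factor, and it uses neither local strong concavity of the lower-level dual function nor Slater's condition. The theorem concerns synchronous updates. When the primal step uses the newly computed dual variables, the finite-time bound is shown to need a correction, while the asymptotic bound is shown to hold unchanged.
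\end{abstract}

\section{Introduction}

This paper revisits the \emph{tracking guarantee} for the feedback-based algorithm of Bernstein and Dall'Anese~\cite{BD}. At each sampling instant, the algorithm takes one projected primal-dual step on a regularized Lagrangian, with measurements in place of a network model. A group of DERs is steered through its net power, and the multiplier of the problem that splits this power among the devices serves as the gradient of the group's cost. The main result, \cite[Theorem~3]{BD}, bounds the distance to the time-varying saddle point in terms of the initial distance, the measurement errors, and the drift of the saddle point.

The proof in~\cite{BD} draws on three groups of results:

\noindent\emph{c1)} A study of the cost of a group: bounded multipliers, a formula for the gradient, and Lipschitz continuity of the gradient \cite[Lemma~1, Theorems~1 and~2]{BD}. It relies on the sensitivity theory in~\cite{Rus} and on an assumption of local strong concavity.

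\noindent\emph{c2)} Strong monotonicity and a Lipschitz constant for the primal-dual map, quoted from~\cite{KNS,DS}.

\noindent\emph{c3)} A contraction estimate around a fixed point of the projected step, quoted from~\cite{DS}.

Steps c2) and c3) go back to~\cite{KNS} for static problems, to~\cite{SL} for time-varying problems, and to~\cite{DS} for measurement feedback. Later work keeps this route. Nonlinear constraints were treated in~\cite{BDS}, and the passage from contraction to tracking was isolated in \cite[Theorem~1]{BDfp}. The classical contraction estimate is written out in \cite[Example~2.1]{HSG}. The last two references give the shortest treatment that we know of, but they take the properties of the map as hypotheses, so c1) and c2) must still be supplied. For \emph{static} problems, linear convergence of alternating primal and dual gradient steps was studied in, e.g.,~\cite{AS,LCY}.

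Relative to these works, the contributions are the following:

\noindent\emph{i)} We prove \cite[Theorem~3]{BD} without auxiliary lemmas (Appendix~\ref{app:main}). All of c1) is replaced by one substitution into the definition of a multiplier, and the cost of a group is never differentiated. Separating the skew-symmetric coupling merges c2) and c3) into the expansion of one square, and it improves the constant.

\noindent\emph{ii)} The listing of the algorithm in~\cite{BD} updates the dual variables first and uses them at once, whereas the analysis there is synchronous. The finite-time bound is false for the listed order. We correct it, and we recover \cite[Corollary~1]{BD} for both orders.

\noindent\emph{iii)} We show that the Lipschitz property in c1) holds locally, but can fail globally under the assumptions of~\cite{BD}. This is a further reason to avoid that step.

The individual tools are classical. The multiplier inequality is the global perturbation bound of convex duality \cite[Sec.~5.6]{BV}, the limit along a segment is Minty's device~\cite{Minty}, and the monotone-plus-skew decomposition is standard~\cite{BC}. The expansion of the square and the final recursion are those of~\cite{KNS,DS,BDfp}. We do not shorten these two steps; the saving lies in what precedes them. For ii), the coupling is absorbed by the squared length of the step, as is customary for primal-dual methods~\cite{CP}.

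\section{Preliminaries and System Model}

\emph{Notation}: $\langle\cdot,\cdot\rangle$ is the Euclidean inner product, $\|\cdot\|$ is the associated vector or matrix norm, $(\ba,\bb)$ stacks two column vectors, and $\oplus$ is the Minkowski sum. The superscript $^{(k)}$ refers to the sampling instant $t_k$. The projection $\bz^+=\proj_{\cZ}\{\by\}$ onto a closed convex set satisfies
\begin{equation}\label{eq:proj}
\langle \bz^+-\by,\ \bz^+-\bz'\rangle\le 0\qquad\text{for all }\bz'\in\cZ,
\end{equation}
and it is therefore nonexpansive.

\subsection{DER Model}

Each device $i$ has a setpoint $\bx_i\in\reals^2$ (real and reactive power), an operating region $\cX_i^{(k)}$, and a cost $f_i^{(k)}:\reals^2\to\reals$. The devices in $\cD$ are controlled individually. An aggregation $j\in\bar\cD$ consists of the devices in $\bar\cD_j$. Its net setpoint $\bar\bx_j$ is restricted to a subset $\bar\cX_j^{(k)}$ of $\cY_j^{(k)}:=\oplus_{i\in\bar\cD_j}\cX_i^{(k)}$.

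\begin{assumption}\label{ass:convex}
The sets $\cX_i^{(k)}$ and $\bar\cX_j^{(k)}$ are nonempty, convex, and compact. The functions $f_i^{(k)}$ are convex and differentiable.
\end{assumption}

The cost of aggregation $j$ at $\by\in\cY_j^{(k)}$ and the corresponding dual function are
\begin{align}
\bar f_j^{(k)}(\by)&:=\min\Big\{\sum_{i\in\bar\cD_j}f_i^{(k)}(\bx_i):\ \bx_i\in\cX_i^{(k)},\ \sum_{i\in\bar\cD_j}\bx_i=\by\Big\},\label{eq:agg}\\
\psi_{\by}(\bxi)&:=\min_{\{\bx_i\in\cX_i^{(k)}\}}\ \sum_{i\in\bar\cD_j}f_i^{(k)}(\bx_i)+\Big\langle\bxi,\sum_{i\in\bar\cD_j}\bx_i-\by\Big\rangle.\label{eq:dual}
\end{align}
A \emph{multiplier at $\by$} is a vector $\bxi$ with $\psi_{\by}(\bxi)=\bar f_j^{(k)}(\by)$. Equivalently, it is the dual part of a saddle point for~\eqref{eq:agg}, which is what the aggregation computes in~\cite{BD}. Let $\bxi_j^{(k)}(\by)$ be the multiplier that it returns.

The vector $\bu:=(\bx,\bar\bx)$ stacks the individual and the net setpoints, and $\cX^{(k)}$ is the product of their regions. The total cost and the search direction are
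\[
F^{(k)}(\bu):=\sum_{j\in\cD}f_j^{(k)}(\bx_j)+\sum_{j\in\bar\cD}\bar f_j^{(k)}(\bar\bx_j),\qquad
\bg^{(k)}(\bu):=\Big(\{\nabla f_j^{(k)}(\bx_j)\}_{j\in\cD},\ \{-\bxi_j^{(k)}(\bar\bx_j)\}_{j\in\bar\cD}\Big).
\]
The map $\bg^{(k)}$ is the gradient map of~\cite{BD}, written in the form in which the algorithm evaluates it.

\subsection{Network Model}

The monitored voltage magnitudes, the powers at the substation, and the monitored current magnitudes are modeled by affine functions of $\bu$. These are denoted by $|\tilde\bv^{(k)}|$, $\tilde\bp_0^{(k)}$, and $|\tilde\bi_L^{(k)}|$, and $G$ bounds the norms of their three Jacobians for all $k$. The network constraints read $\bh^{(k)}(\bu)\le\mathbf 0$, where
\begin{equation}\label{eq:h}
\bh^{(k)}(\bu):=
\begin{bmatrix}
|\tilde\bv^{(k)}(\bu)|-v^{max}\mathbf 1\\
v^{min}\mathbf 1-|\tilde\bv^{(k)}(\bu)|\\
s^{(k)}\big(\tilde\bp_0^{(k)}(\bu)-\bp_{0,\mathrm{set}}^{(k)}\big)-E^{(k)}\mathbf 1\\
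s^{(k)}\big(\bp_{0,\mathrm{set}}^{(k)}-\tilde\bp_0^{(k)}(\bu)\big)-E^{(k)}\mathbf 1\\
|\tilde\bi_L^{(k)}(\bu)|-\bi^{max}
\end{bmatrix}
=:\bK^{(k)}\bu+\bh_0^{(k)}\in\reals^M .
\end{equation}
Here $s^{(k)}\in\{0,1\}$ switches on the request to follow $\bp_{0,\mathrm{set}}^{(k)}$ with tolerance $E^{(k)}$. Since $\bK^{(k)}$ stacks five blocks of norm at most $G$,
\[
\|\bK^{(k)}\|\le\kappa:=\sqrt5\,G .
\]

\section{Feedback-based Dynamic Optimization}

\subsection{Optimal Trajectories}

For $r_p,r_d>0$, the regularized Lagrangian is
\[
L_r^{(k)}(\bu,\bd):=F^{(k)}(\bu)+\langle\bd,\bh^{(k)}(\bu)\rangle+\frac{r_p}{2}\|\bu\|^2-\frac{r_d}{2}\|\bd\|^2 .
\]
As in~\cite{BD}, the target at time $t_k$ is its saddle point $\bz^{(k,\star)}=(\bu^{(k,\star)},\bd^{(k,\star)})$ on $\cZ^{(k)}:=\cX^{(k)}\times\reals_+^M$. Thus $\bu^{(k,\star)}$ minimizes $L_r^{(k)}(\cdot,\bd^{(k,\star)})$ on $\cX^{(k)}$, and $\bd^{(k,\star)}$ maximizes $L_r^{(k)}(\bu^{(k,\star)},\cdot)$ on $\reals_+^M$.

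\subsection{Real-time Algorithm}

Let $\hat\bu^{(k)}=(\hat\bx^{(k)},\hat{\bar\bx}^{(k)})$ be the measured output powers. Let $\hat\bh^{(k)}$ be~\eqref{eq:h} with the measurements $|\hat\bv^{(k)}|$, $\hat\bp_0^{(k)}$, $|\hat\bi_L^{(k)}|$ in place of the models. Individual devices evaluate their gradients at the measured powers, while aggregations compute their multipliers at the commanded powers. Hence $\bg^{(k)}$ is evaluated at $\check\bu^{(k)}:=(\hat\bx^{(k)},\bar\bx^{(k)})$. With step size $\alpha>0$, the iterate $\bz^{(k)}=(\bu^{(k)},\bd^{(k)})$ is updated as follows.

\medskip
\noindent\textbf{[S1]} Dual step:
\[
\bd^{(k+1)}=\proj_{\reals_+^M}\big\{\bd^{(k)}+\alpha\big(\hat\bh^{(k)}-r_d\bd^{(k)}\big)\big\}.
\]
\noindent\textbf{[S2]} Primal step:
\[
\bu^{(k+1)}=\proj_{\cX^{(k)}}\big\{\hat\bu^{(k)}-\alpha\big(\bg^{(k)}(\check\bu^{(k)})+r_p\hat\bu^{(k)}+(\bK^{(k)})^\sfT\bd^\circ\big)\big\}.
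\]
The updates are \emph{synchronous} if $\bd^\circ=\bd^{(k)}$ and \emph{sequential} if $\bd^\circ=\bd^{(k+1)}$.

\medskip
Three remarks relate this description to~\cite{BD}.
\begin{enumerate}
\item The listing in~\cite{BD} is sequential. The analysis there assumes synchronous updates, and its proof evaluates the primal and dual directions at the same iterate. We state the theorem for that case. Section~\ref{sec:order} shows that it is false in the other.
\item We follow the analysis in~\cite{BD} in building both steps from $L_r^{(k)}$. In particular, each dual variable is paired with its own row of~\eqref{eq:h}, and the multipliers refer to the data of time $t_k$. If outdated or inexact multipliers are used, the same proofs apply with $\alpha$ times their deviation added to the error of that step.
\item The rounding of setpoints for devices with discrete commands affects $\bz^{(k)}$ only through the measurements. It is therefore covered by the errors defined next.
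\end{enumerate}

\section{Performance Analysis}

The quantities in the bound are those of~\cite{BD}. The drift is $\sigma^{(k)}:=\|\bz^{(k+1,\star)}-\bz^{(k,\star)}\|$, and the errors are
\begin{align*}
e_x^{(k)}&:=\|\bu^{(k)}-\hat\bu^{(k)}\|, &
e_v^{(k)}&:=\big\||\tilde\bv^{(k)}(\bu^{(k)})|-|\hat\bv^{(k)}|\big\|,\\
e_0^{(k)}&:=\|\tilde\bp_0^{(k)}(\bu^{(k)})-\hat\bp_0^{(k)}\|, &
e_L^{(k)}&:=\big\||\tilde\bi_L^{(k)}(\bu^{(k)})|-|\hat\bi_L^{(k)}|\big\| .
\end{align*}
The parameter $L$ is any constant such that, for all $k$,
\begin{equation}\label{eq:L}
\|\bg^{(k)}(\bu)-\bg^{(k)}(\bu')\|\le L\|\bu-\bu'\|\qquad\text{for }\bu,\bu'\in\cX^{(k)}\cup\{\bu^{(k)},\check\bu^{(k)}\}.
\end{equation}
In~\cite{BD}, this inequality is displayed on $\cX^{(k)}$, and both the map and the inequality are then also used at the two additional points. We list these points explicitly because a cost can vanish on its operating region and be arbitrarily steep at a measured point outside it. If no finite $L$ exists, the bound below has no content, so we take $L<\infty$. Finally, set
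\begin{align*}
\be^{(k)}&:=\big((L+r_p)e_x^{(k)},\,e_v^{(k)},\,e_v^{(k)},\,e_0^{(k)},\,e_0^{(k)},\,e_L^{(k)}\big),\\
r&:=\min\{r_p,r_d\},\qquad \Lambda:=\max\{L+r_p,\,r_d\},\\
c(\alpha)&:=\big[1-2\alpha r+\alpha^2(L+r_p+5G)^2+5\alpha^2(G+r_d)^2\big]^{1/2},\\
\rho(\alpha)&:=\big[1-2\alpha r+\alpha^2(\Lambda+\kappa)^2\big]^{1/2}.
\end{align*}
The main result is \cite[Theorem~3]{BD}, together with a sharper factor.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:convex} hold and let the updates be synchronous. For every $\alpha>0$ and every $k$,
\begin{equation}\label{eq:bound}
\|\bz^{(k)}-\bz^{(k,\star)}\|\le c(\alpha)^k\|\bz^{(0)}-\bz^{(0,\star)}\|
+\sum_{\ell=0}^{k-1}c(\alpha)^\ell\Big(e_x^{(k-\ell-1)}+\alpha\|\be^{(k-\ell-1)}\|+\sigma^{(k-\ell-1)}\Big).
\end{equation}
The same holds with the smaller number $\rho(\alpha)$ in place of $c(\alpha)$. \hfill$\Box$
\end{theorem}

With sequential updates, a measurement error in [S1] reaches the setpoints within the same iteration. This changes one coefficient.

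\begin{proposition}\label{prop:seq}
Let Assumption~\ref{ass:convex} hold, let the updates be sequential, and suppose that $\rho(\alpha)<1$. Then~\eqref{eq:bound} holds with $\rho(\alpha)$ in place of $c(\alpha)$ and with $\alpha(1+\alpha\kappa)$ as the coefficient of $\|\be^{(k-\ell-1)}\|$. \hfill$\Box$
\end{proposition}

In the limit, the gap between $\rho(\alpha)$ and $c(\alpha)$ makes up for the larger coefficient. Consequently, \cite[Corollary~1]{BD} is valid for both orders.

\begin{corollary}\label{cor:asym}
Let Assumption~\ref{ass:convex} hold, and suppose that $e_x^{(k)}\le e_x$, $\|\be^{(k)}\|\le e$, and $\sigma^{(k)}\le\sigma$ for all $k\ge1$. If $c(\alpha)<1$, then for synchronous as well as sequential updates,
\[
\limsup_{k\to\infty}\|\bz^{(k)}-\bz^{(k,\star)}\|\le\frac{\Delta}{1-c(\alpha)},\qquad\Delta:=e_x+\alpha e+\sigma .
\]
Any excess of the distance over this level shrinks at least by the factor $c(\alpha)$ at each step $k\ge1$. \hfill$\Box$
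\end{corollary}

The proofs are in the Appendix. Notice that $\rho(\alpha)<1$ exactly when $\alpha<2r/(\Lambda+\kappa)^2$. None of the three results uses Slater's condition or requires $\cY_j^{(k)}$ to have an interior.

Nor do they use \cite[Assumption~2]{BD}. That assumption asks that, for each interior point $\by$ of $\cY_j^{(k)}$, the function $\psi_{\by}$ be strongly concave near a maximizer. For completeness, we record what it implies about~\eqref{eq:L}. The statement is an instance of the duality studied in~\cite{GR}, and it is not needed for the results above.

\begin{proposition}\label{prop:local}
Fix $j$ and $k$, let $\cY_j^{(k)}$ have nonempty interior, and let Assumption~\ref{ass:convex} and \cite[Assumption~2]{BD} hold. On the interior of $\cY_j^{(k)}$, the multiplier is unique and locally Lipschitz, hence Lipschitz on compact subsets. If all the concavity moduli are at least $\beta>0$, it extends to a $(1/\beta)$-Lipschitz choice of multipliers on all of $\cY_j^{(k)}$. \hfill$\Box$
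\end{proposition}

\section{Two Examples}

\subsection{Order of the Updates}\label{sec:order}

Consider a static system with one DER, zero cost, and setpoint $(P,Q)\in[-1,1]\times\{0\}$. Let one line have $|\tilde i_L|=1+P$ and $i^{max}=1$, and let the other rows of~\eqref{eq:h} be negative constants. All the assumptions of~\cite{BD} hold, and the saddle point is $\mathbf 0$.

Start from $\bz^{(0)}=\mathbf 0$, and let the only error be a current reading of $1+\varepsilon$, with $0<\varepsilon\le\alpha^{-2}$. A sequential step sets the dual variable of the line to $\alpha\varepsilon$, and then sets $P$ to $-\alpha^2\varepsilon$. For $k=1$, the left side of~\eqref{eq:bound} is $\alpha\varepsilon\sqrt{1+\alpha^2}$ and the right side is $\alpha\varepsilon$. Hence~\eqref{eq:bound} fails for sequential updates, whatever the step size.

\subsection{Finiteness of $L$}

Aggregate a battery whose region is the unit disk with a device whose region is the segment $[-1,1]\times\{0\}$. Give both the cost $\frac12\|\bx_i\|^2$. The sum $\cY$ consists of the points within distance $1$ of the segment, and
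\[
\psi_{\by}(\bxi)=-H(\|\bxi\|)-H(|\xi_1|)-\langle\bxi,\by\rangle,
\]
where $H(t)=t^2/2$ for $t\le1$ and $H(t)=t-1/2$ for $t>1$. This function is concave and continuously differentiable. Its maximizers, which exist for interior $\by$, are the solutions of
\begin{equation}\label{eq:example}
\by=-\frac{\bxi}{\max\{1,\|\bxi\|\}}-\frac{(\xi_1,0)}{\max\{1,|\xi_1|\}} .
\end{equation}
If $|\xi_1|\ge1$, or if $\xi_1=0$ and $\|\bxi\|\ge1$, then~\eqref{eq:example} is a boundary point of $\cY$. The multipliers at interior points thus lie in the open set $\{\|\bxi\|<1\}\cup\{0<|\xi_1|<1\}$. The Hessian of $-\psi_{\by}$ equals $\mathrm{diag}(2,1)$ inside the unit circle. Outside the circle, it is positive semidefinite with trace at most $2$ and, for $|\xi_1|<1$, determinant $\xi_1^2/\|\bxi\|^3$. So $\psi_{\by}$ is locally strongly concave on that open set, and \cite[Assumptions~1 and~2]{BD} hold.

Now take $\bxi=-(1/2,t)$ with $t\ge1$. The point~\eqref{eq:example} lies in $(0,1)^2$, which is in the interior of $\cY$. As $t\to\infty$, the multiplier is unbounded on a bounded set, so it is not Lipschitz. The global conclusion of \cite[Theorem~2]{BD} therefore needs a further condition, such as the common modulus in Proposition~\ref{prop:local}. In particular, $L<\infty$ cannot be deduced from the assumptions of~\cite{BD} and must be read as part of the statement of the tracking theorem.

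\section{Concluding Remarks}

This paper derived the tracking bound of~\cite{BD} directly from the inequalities that define multipliers, saddle points, and projections. The lower-level problem enters only through a subgradient inequality and the constant $L$. The argument gives a smaller contraction factor, and this margin is enough to carry the asymptotic bound over to sequential updates. Tracking guarantees for aggregations with unbounded multipliers are not addressed here.

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $k$ and drop it from the notation. Write $\bz=(\bu,\bd)$ for the current iterate, $\bz^+$ for the next one, and $\bz^\star$ for $\bz^{(k,\star)}$. Split the primal-dual direction into the parts
\[
\bD(\bz):=\big(\bg(\bu)+r_p\bu,\ r_d\bd-\bh_0\big),\qquad \bS\bz:=\big(\bK^\sfT\bd,\ -\bK\bu\big).
\]
The matrix $\bS$ is skew-symmetric, and $\|\bS\|=\|\bK\|\le\kappa$.

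\emph{Multipliers.} Let $\bxi$ be a multiplier at $\by$. Substituting an optimal split of $\by'$ into~\eqref{eq:dual} gives $\bar f_j(\by)\le\bar f_j(\by')+\langle\bxi,\by'-\by\rangle$. Since the individual costs are convex, it follows that
\begin{equation}\label{eq:sub}
F(\bu')-F(\bu'')\le\langle\bg(\bu'),\bu'-\bu''\rangle
\end{equation}
for any two of the points in~\eqref{eq:L}. Adding~\eqref{eq:sub} to its mirror image shows that $\bg$ is monotone. With~\eqref{eq:L}, the vectors $\ba:=\bz-\bz^\star$ and $\bw:=\bD(\bz)-\bD(\bz^\star)$ therefore satisfy
\begin{equation}\label{eq:w}
\langle\bw,\ba\rangle\ge r\|\ba\|^2,\qquad\|\bw\|\le\Lambda\|\ba\| .
\end{equation}

\emph{Saddle point.} For $\bu'\in\cX$ and $\tau\in(0,1]$, let $\bu_\tau:=\bu^\star+\tau(\bu'-\bu^\star)$. By~\eqref{eq:sub},
\[
0\le L_r(\bu_\tau,\bd^\star)-L_r(\bu^\star,\bd^\star)\le\tau\big\langle\bg(\bu_\tau)+r_p\bu_\tau+\bK^\sfT\bd^\star,\ \bu'-\bu^\star\big\rangle .
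\]
Divide by $\tau$ and let $\tau\to0$, using~\eqref{eq:L}. Adding the first-order condition for the maximum of the quadratic $L_r(\bu^\star,\cdot)$ yields
\begin{equation}\label{eq:vi}
\langle\bD(\bz^\star)+\bS\bz^\star,\ \bz'-\bz^\star\rangle\ge0\qquad\text{for all }\bz'\in\cZ .
\end{equation}

\emph{Projection.} The synchronous update is $\bz^+=\proj_{\cZ}\{\bz-\alpha(\bD(\bz)+\bS\bz)+\bdelta\}$, where
\begin{equation}\label{eq:delta}
\bdelta:=(\hat\bu-\bu,\ \mathbf 0)+\alpha\big(\bg(\bu)-\bg(\check\bu)+r_p(\bu-\hat\bu),\ \ \hat\bh-\bh(\bu)\big).
\end{equation}
Since $\|\bu-\check\bu\|\le e_x$ and $\|\hat\bh-\bh(\bu)\|^2\le2e_v^2+2e_0^2+e_L^2$, we have $\|\bdelta\|\le e_x+\alpha\|\be\|$. Take $\bz'=\bz^\star$ in~\eqref{eq:proj}, and subtract $\alpha$ times~\eqref{eq:vi} with $\bz'=\bz^+$. For $\bb:=\bz^+-\bz^\star$, the result is
\begin{equation}\label{eq:key}
\|\bb\|^2\le\big\langle\ba-\alpha(\bw+\bS\ba)+\bdelta,\ \bb\big\rangle .
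\end{equation}
By $\langle\bS\ba,\ba\rangle=0$ and~\eqref{eq:w},
\[
\|\ba-\alpha(\bw+\bS\ba)\|^2=\|\ba\|^2-2\alpha\langle\bw,\ba\rangle+\alpha^2\|\bw+\bS\ba\|^2\le\rho(\alpha)^2\|\ba\|^2 .
\]
The Cauchy--Schwarz inequality in~\eqref{eq:key} now gives $\|\bb\|\le\rho(\alpha)\|\ba\|+\|\bdelta\|$, and so
\begin{equation}\label{eq:rec}
\|\bz^{(k+1)}-\bz^{(k+1,\star)}\|\le\rho(\alpha)\|\bz^{(k)}-\bz^{(k,\star)}\|+e_x^{(k)}+\alpha\|\be^{(k)}\|+\sigma^{(k)} .
\end{equation}
Induction on $k$ proves~\eqref{eq:bound} with $\rho(\alpha)$.

To compare the constants, note that $L+r_p+5G\ge L+r_p+\kappa$ and $\sqrt5(G+r_d)\ge r_d+\kappa$. One of the two right sides is $\Lambda+\kappa$ and the other is at least $r+\kappa$. Hence
\begin{equation}\label{eq:gap}
c(\alpha)^2\ge\rho(\alpha)^2+\alpha^2(r+\kappa)^2,
\end{equation}
which completes the proof. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:seq}}

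Keep $\ba$, $\bw$, and $\bdelta$ as above, and write $\rho=\rho(\alpha)$. The sequential step is
\[
\bz^+=(\bu^+,\bd^+)=\proj_{\cZ}\big\{\bz-\alpha\big(\bD(\bz)+\bS(\bu,\bd^+)\big)+\bdelta\big\}.
\]
Let $\tilde\bz=(\tilde\bu,\tilde\bd)$ be the sequential step from $\bz$ with $\bdelta=\mathbf 0$. Nonexpansiveness, applied first to the dual block and then to the whole step, gives
\begin{equation}\label{eq:seqerr}
\|\bd^+-\tilde\bd\|\le\alpha\|\be\|,\qquad\|\bz^+-\tilde\bz\|\le\|\bdelta\|+\alpha^2\kappa\|\be\| .
\end{equation}

Now set $\bb:=\tilde\bz-\bz^\star$, $\bq:=(\bu,\tilde\bd)-\bz^\star$, and $t:=\|\bb-\ba\|$, so that $\|\bq-\bb\|=\|\bu-\tilde\bu\|\le t$. The derivation of~\eqref{eq:key} gives $\langle\bb-\ba,\bb\rangle\le-\alpha\langle\bw+\bS\bq,\bb\rangle$. By~\eqref{eq:w} and skew-symmetry,
\[
\langle\bw,\bb\rangle\ge r\|\ba\|^2-\Lambda t\|\ba\|,\qquad
\langle\bS\bq,\bb\rangle=\langle\bS(\bq-\bb),\bb\rangle\ge-\kappa t\|\bb\| .
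\]
Since $2\langle\bb-\ba,\bb\rangle=\|\bb\|^2-\|\ba\|^2+t^2$, we obtain
\begin{align*}
\|\bb\|^2&\le(1-2\alpha r)\|\ba\|^2+2\alpha t\big(\Lambda\|\ba\|+\kappa\|\bb\|\big)-t^2\\
&\le(1-2\alpha r)\|\ba\|^2+\alpha^2\big(\Lambda\|\ba\|+\kappa\|\bb\|\big)^2 .
\end{align*}
The last expression is a quadratic form in $\|\ba\|$ and $\|\bb\|$. Its coefficients are nonnegative, because $\Lambda\ge r$, and they sum to $\rho^2$. Thus $\|\bb\|\le\rho\max\{\|\ba\|,\|\bb\|\}$, and $\rho<1$ forces $\|\bb\|\le\rho\|\ba\|$. Together with~\eqref{eq:seqerr}, this gives~\eqref{eq:rec} with the additional term $\alpha^2\kappa\|\be^{(k)}\|$. Induction concludes the proof. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:asym}}

Write $c=c(\alpha)$ and $\rho=\rho(\alpha)$. Since $\rho<c<1$, \eqref{eq:gap} gives $c-\rho\ge(c^2-\rho^2)/2\ge2\alpha^2r\kappa$. Also, $\rho^2\ge(1-\alpha r)^2$ gives $1-c\le\alpha r$. Hence $\alpha\kappa(1-c)\le c-\rho$, that is, $(1+\alpha\kappa)(1-c)\le1-\rho$.

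Let $R:=\Delta/(1-c)$ and $N_k:=\|\bz^{(k)}-\bz^{(k,\star)}\|$. For either order and $k\ge1$, the one-step bounds above imply
\[
N_{k+1}\le\rho N_k+(1+\alpha\kappa)\Delta\le\rho N_k+(1-\rho)R .
\]
Thus $N_{k+1}-R\le\rho\,(N_k-R)$, which proves both claims. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:local}}

For a continuous convex-concave function on a product of convex sets, the minimum and the supremum can be interchanged when the minimization is over a compact set~\cite{Sion}. Hence $\sup\psi_{\by}=\bar f_j^{(k)}(\by)$, and the multipliers are exactly the maximizers of $\psi_{\by}$.

Let $\by$ be an interior point, and let $\psi_{\by}$ be $\beta$-strongly concave on the closed ball $\cB$ of radius $\varepsilon$ around a maximizer $\bxi$. The difference $\psi_{\by'}-\psi_{\by}$ is linear with gradient $\by-\by'$, so every $\psi_{\by'}$ is $\beta$-strongly concave on $\cB$. If $\|\by'-\by\|<\beta\varepsilon/2$, then on the boundary of $\cB$,
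\[
\psi_{\by'}\le\psi_{\by'}(\bxi)-\beta\varepsilon^2/2+\varepsilon\|\by'-\by\|<\psi_{\by'}(\bxi).
\]
By concavity, all maximizers of $\psi_{\by'}$ lie in $\cB$. For two such points $\by',\by''$ with maximizers $\bxi',\bxi''$,
\[
\beta\|\bxi'-\bxi''\|^2\le\psi_{\by'}(\bxi')-\psi_{\by'}(\bxi'')+\psi_{\by''}(\bxi'')-\psi_{\by''}(\bxi')=\langle\by''-\by',\ \bxi'-\bxi''\rangle .
\]
The multiplier is thus unique and $(1/\beta)$-Lipschitz near $\by$. If one $\beta$ serves for all $\by$, subdividing segments gives the same constant on the whole interior. The map then extends to $\cY_j^{(k)}$ by continuity. Its values remain maximizers, because $\psi_{\by}(\bxi)$ is jointly continuous in $\by$ and $\bxi$. \hfill$\blacksquare$

\end{document}
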